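# Random Transport after Training: The Sharp Trade-off between Size and Depth in Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transport Monte Carlo, normalizing flows and related samplers are first fitted to a posterior, and then produce independent draws with little or no further use of its density. We determine how large such a sampler must be, with no restriction on its architecture or training. Its size bounds the number of stored bits and of parallel density or gradient evaluations. Its depth $r$ is the number of sequential rounds of evaluation per draw. For well-conditioned log-concave posteriors in dimension $p$, and total variation error $\epsilon$ between an inverse polynomial and $1/5$, the logarithm of the optimal size is
$$\min\{(p/\epsilon^2)^{1/(2r+2)},\;p^{1/(2r+1)}\}$$
up to a fixed power of $\log p$, for every $r\ge0$. For samplers that return one of the points they evaluated, it is $p^{1/(2r+1)}$. Thus the exponent at fixed error is $p^{1/2}$ for a transport map and $p^{1/3}$ for a random transport plan. At high accuracy, Transport Monte Carlo with suitable maps has the best exponent of all one-round samplers. No amount of training gives a sampler of polynomial size and depth $o(\log p/\log\log p)$.

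## 1 Introduction

Markov chain Monte Carlo consults the posterior density many times in sequence for each effectively independent draw. A large literature tries to move this cost into a single optimization stage. Transport maps (El Moselhy and Marzouk, 2012) and normalizing flows (Rezende and Mohamed, 2015) go furthest: once fitted, they never consult the posterior again. Other methods use a fitted map to shorten a Markov chain (Parno and Marzouk, 2018).

Transport Monte Carlo (TMC; Duan, 2019) lies between these. It sends one reference draw through $K$ fitted maps, evaluates the posterior at the $K$ candidates, and selects one at random. Duan argues that this selection relieves the maps of much of their work, and presents the method as a wide, shallow alternative to deep models. The approximation theory in that paper gives consistency as $K\to\infty$. Argouarc'h et al. (2022) develop a related family of flows.

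Two questions remain. Is a random transport plan more economical than the *best possible* transport map? Can any shallow sampler of moderate size be accurate in high dimension, if its maps are designed and trained well enough? Bounds for particular architectures, such as those of Kong and Chaudhuri (2020), cannot settle either question.

The two ends of the problem are understood for well-conditioned log-concave targets. Without training, Picard iteration gives parallel samplers of polylogarithmic depth (Shen and Lee, 2019; Anari et al., 2024). Zhou et al. (2024) prove lower bounds on the depth at very small error, and Dogariu (2026) shows that the optimal depth at polynomial width is $\Theta(\log p)$. The total number of evaluations can be as small as $p^{o(1)}$ (OpenAI, 2026). Lower bounds for untrained samplers do not carry over to trained ones, which can store any target with a short description.

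At the other end, Baliga (2026) shows that learning such a target to fixed total variation error takes $\exp\{\Theta(\sqrt p\log p)\}$ observations, and finds the dependence on the error. The depth-zero case of our result is essentially that theorem, stated in bits and with less precise logarithms. Baliga also shows that two such targets sharing moments up to degree $k$ are within $O(p/k^2)$ in relative entropy. Together with importance resampling (Chatterjee and Diaconis, 2018), this gives another route to our $p^{1/3}$ upper bound at fixed error.

We determine the whole trade-off between these ends. The answer to the first question is yes, by a superpolynomial factor, and the answer to the second is no. The main step is a lower bound that survives training. We take a chain of hidden directions, in the manner of Nemirovski (1994), and let the directions vary randomly over the parameter space. We then show that what a sampler has stored about one region spreads only a short distance in each round.

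Section 2 defines the samplers, and Section 3 describes an optimal one. Section 4 states the theorems, and Section 5 applies them to familiar methods. All proofs are in the supplementary materials.

## 2 Two-Stage Samplers

### 2.1 Transport Maps and Transport Plans

We suppress the data and write the posterior density as $\Pi(\theta)\propto e^{-V(\theta)}$, with $\theta\in\mathbb R^p$. Take invertible maps $T_1,\dots,T_K$ and weights $w_k(\theta)\ge0$ summing to one, and put
$$\tilde\Pi(\beta)=\sum_{k=1}^K w_k\{T_k(\beta)\}\,\Pi\{T_k(\beta)\}\,|\det\nabla T_k(\beta)|.\tag{1}$$
TMC draws $\beta$ uniformly from $(0,1)^p$ and returns $T_k(\beta)$ with probability proportional to the $k$th term of (1). The case $K=1$ is a transport map. Duan uses location-scale maps and suggests flows as an extension. We allow any maps.

### 2.2 Size and Depth

Fix $\kappa>1$. Let $\mathcal V_\kappa$ consist of the $C^2$ functions with $V(0)=0$, $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$.

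A **two-stage sampler of size $N\ge3$ and depth $r\ge0$** has two parts.

1. **Optimization.** An arbitrary function assigns a string of $N$ bits to each $V\in\mathcal V_\kappa$.
2. **Sampling.** A randomized Borel algorithm reads the string, makes $r$ rounds of at most $N$ queries each, and returns a point. A query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly. Queries may depend on the answers of earlier rounds.

Computation is free in both stages. In particular, the layers of a stored neural network do not count toward depth. The sampler is **selecting** if it always returns a queried point. TMC, importance resampling and a run of the independence Hastings algorithm are selecting samplers of depth one.

Let $N_r(\epsilon)$ be the least size of a depth-$r$ sampler whose output is within $\epsilon$ of $\Pi$ in total variation for every $V\in\mathcal V_\kappa$. For $r\ge1$, let $N_r^{\rm sel}(\epsilon)$ be the same quantity for selecting samplers. Write
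$$D_r=\min\{(p/\epsilon^2)^{1/(2r+2)},\;p^{1/(2r+1)}\},\qquad L=\log(p/\epsilon).$$
Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. The standard normal law on $\mathbb R^p$ is $\gamma$, and $\Phi$ is the univariate normal distribution function.

## 3 An Optimal Algorithm

The algorithm stores a blurred posterior and removes the blur by queries. It has a tuning parameter $\delta\le1/3$. Put $t=\delta/(2\kappa)$.

**Optimization.** Store two polynomial maps of degree $O(L^2/\delta)$. The first, $\hat F$, approximates a map $F$ carrying $\gamma$ to $\Pi*N(0,tI)$. The second, $\hat H$, approximates $\nabla V\circ F$.

**Drawing $\theta$.** Draw independent $Z_1,Z_2\sim\gamma$ and set
$$y=\hat F(Z_1)+\sqrt t\,Z_2,\qquad b=\hat H(Z_1),$$
$$\theta(x)=y-2tb+\sqrt{2t}\,x,\qquad U(x)=V\{\theta(x)\}-\sqrt{2t}\,b^{\rm T}x .$$
Let $\nu\propto\exp\{-|x|^2/2-U(x)\}$. If $x\sim\nu$, then $\theta(x)$ has density proportional to $\Pi(\theta)e^{-|\theta-y|^2/(4t)}$. By Bayes' theorem, this would give an exact posterior draw if $y$ had law $\Pi*N(0,2tI)$. Note that $0\preceq\nabla^2U\preceq\delta I$.

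To sample $\nu$, take $h=\epsilon^2/(32p)$ and $J=\lceil CL/h\rceil$. Draw independent $x_0,\xi_0,\dots,\xi_{J-1}\sim\gamma$. For a sequence $u=(u_i)_{i<J}$, define the path
$$X[u]_0=x_0,\qquad X[u]_{i+1}=(1-h)X[u]_i-hu_i+\sqrt{2h}\,\xi_i .$$
Run the Picard iteration
$$u^0=0,\qquad X^j=X[u^j],\qquad u_i^{j+1}=\nabla U(X_i^j).\tag{2}$$
Computing $X^j$ takes $j$ rounds. The *direct* version returns $\theta(X^r_J)$. The *selecting* version generates many copies of $X^{r-1}$, and uses its last round to choose one by rejection sampling.

## 4 Theoretic Study

We first explain where the exponents come from, ignoring logarithms. The stored polynomials have $e^{1/\delta}$ coefficients. They leave a drift $\nabla U$ of length $\delta\sqrt p$, and each round of (2) multiplies the error in the drift by $\delta$. After $j$ rounds the relative entropy is therefore about $p\delta^{2j+2}$. The direct version needs $p\delta^{2r+2}\le\epsilon^2$. The selecting version needs $\exp(p\delta^{2r})$ candidates, which matches the storage when $1/\delta=p^{1/(2r+1)}$.

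**Theorem 1.** *For all $p\ge2$, $r\ge0$ and $0<\epsilon\le1/5$,*
$$\log N_r(\epsilon)\le CD_rL^4,\qquad\text{and, if } r\ge1,\qquad \log N_r^{\rm sel}(\epsilon)\le Cp^{1/(2r+1)}L^3 .$$

Our main result is that no sampler improves on these exponents.

**Theorem 2.** *There is $p_0(\kappa)$ such that, for all $p\ge p_0$, $r\ge0$ and $0<\epsilon\le1/5$,*
$$\log N_r(\epsilon)\ge\frac{D_r}{\log^8p},\qquad\text{and, if } r\ge1,\qquad\log N_r^{\rm sel}(\epsilon)\ge\frac{p^{1/(2r+1)}}{\log^8p}.$$

**Remark 1.** The hard targets are smooth and have condition number $1+O(1/\log p)$. The proof allows a query to return all derivatives of $V$. For selecting samplers, it also allows the final choice to use complete knowledge of $V$. In TMC, therefore, the weights $w_k$ may be arbitrary and need not be counted in the size.

At depth one, the bound is attained by the rule (1) itself.

**Theorem 3.** *Let $p\ge2$ and $0<\epsilon\le1/5$. There is $K\le\exp(Cp^{1/3}L^3)$ with the following property. Each $V\in\mathcal V_\kappa$ can be assigned a diffeomorphism $T:(0,1)^p\to\mathbb R^p$, specified by $K$ bits, such that TMC with*
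$$T_k(\beta)=T(\beta+m_k\bmod1),\qquad w_k=1/K\qquad(k\le K)$$
*has expected total variation error at most $\epsilon$. The expectation is over independent uniform shifts $m_k$, which are drawn once and then held fixed.*

Since $p^{1/(2r+2)}\le D_r\le p^{1/(2r+1)}$, and the constants in Theorems 1 and 2 do not depend on $r$, we may solve for the depth.

**Corollary 1.** *Fix $\epsilon\le1/5$ and $A>4$. The least depth at which size $\exp(\log^Ap)$ suffices is $\Theta(\log p/\log\log p)$. In particular, polynomial size requires depth $\Omega(\log p/\log\log p)$.*

## 5 Comparison of Transport Maps, Transport Plans and Markov Chains

The table gives the logarithm of the optimal size in each class, up to powers of $\log p$.

| Class | Examples | Fixed $\epsilon$ | $\epsilon=1/p$ |
|---|---|---|---|
| Depth 0 | transport maps, flows, variational Bayes | $p^{1/2}$ | $p$ |
| Depth 1, selecting | TMC, independence Hastings | $p^{1/3}$ | $p^{1/3}$ |
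| Depth 1 | a flow followed by a gradient step | $p^{1/4}$ | $p^{1/3}$ |
| Depth $r$, selecting | short Metropolis-adjusted chains | $p^{1/(2r+1)}$ | $p^{1/(2r+1)}$ |
| Depth $r$ | any trained sampler with $r$ rounds | $p^{1/(2r+2)}$ | $p^{1/(2r+1)}$ |

We draw three conclusions.

1. Selection by posterior density gives a saving that no transport map can reproduce in the worst case. The saving grows with the accuracy demanded.
2. When $\epsilon\le p^{-1/(4r+2)}$, we have $D_r=p^{1/(2r+1)}$. Selection is then an optimal use of the last round. In particular, TMC has the optimal exponent among all one-round samplers at inverse-polynomial errors $\epsilon\le p^{-1/6}$.
3. Corollary 1 covers Hamiltonian Monte Carlo with a learned initial law, mass matrix or reparameterization. If these have polynomial size, the number of sequential gradient evaluations is still $\Omega(\log p/\log\log p)$. Since untrained parallel samplers achieve depth $O(\log p)$, training of polynomial size saves at most a factor of order $\log\log p$.

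## 6 Discussion

Random transport has a real advantage over deterministic transport, but at polynomial size, width cannot replace depth. These are worst-case statements about samplers that reach the posterior through evaluations. They do not apply to a family of posteriors that can be stored in full, and they do not address the cost of training.

We have not optimized the logarithmic factors. They matter at polynomial size, where the optimal depth lies between $\log p/\log\log p$ and $\log p$. We do not know its exact order.

## Supplementary Materials

### Proof of Theorem 1

It suffices to achieve error $C\epsilon$ and then rescale $\epsilon$. We always take $\epsilon/(3pL)\le\delta\le1/3$, so $\log(1/t)\le CL$.

**a) The blurred posterior has a transport map of low degree.**

**Lemma 1.** *For $0<t\le1$ there is a $C$-Lipschitz map $F$ carrying $\gamma$ to $\Pi*N(0,tI)$. For $0<\eta<1/2$, truncating its Hermite expansion at degree $Ct^{-1}\log^2(p/\eta)$ gives $L^2(\gamma)$ error at most $\eta$.*

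The map is a reparameterization of the heat-flow map of Kim and Milman (2012). The Appell and cumulant tensors below are also central to recent work on the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). We need only an elementary bound on them.

*Proof.* Regard the $j$th derivative of a vector field as a linear map $(\mathbb R^p)^{\otimes j}\to\mathbb R^p$, with the Hilbert–Schmidt norm on its domain. In this proof, $\|\cdot\|$ is the resulting operator norm. It is submultiplicative under composition and tensor products, and $\|\cdot\|_{\rm HS}^2\le p\|\cdot\|^2$.

Let $\mu$ be strongly log-concave with Poincaré constant at most $\alpha$. Let $\mathbb E_z$ denote expectation under its exponential tilt by $z$, and define
$$A_j(\theta)=\nabla_z^j\big(e^{z^{\rm T}\theta}/\mathbb E_\mu e^{z^{\rm T}\theta}\big)\big|_{z=0}.$$
Then $A_0=1$ and $\mathbb E_\mu A_j=0$ for $j\ge1$. For a symmetric tensor $S$ with slices $S_i$, we have $\partial_i\langle A_j,S\rangle=j\langle A_{j-1},S_i\rangle$. Applying the Poincaré inequality $j$ times gives $\mathbb E_\mu\langle A_j,S\rangle^2\le(j!)^2\alpha^j\|S\|_{\rm HS}^2$. At $z=0$ we have $\nabla_z^j\mathbb E_z\theta={\rm Cov}_\mu(\theta,A_j)$, so Cauchy–Schwarz yields
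$$\big\|\nabla_z^j\mathbb E_z\theta\,|_{z=0}\big\|\le j!\,\alpha^{(j+1)/2}.\tag{3}$$

Take independent $\theta\sim\Pi$ and $Z\sim\gamma$. The law of $\theta_s=s\theta+(1-s)Z$ solves the continuity equation with velocity
$$v_s(x)=\{\mathbb E(\theta\mid\theta_s=x)-x\}/(1-s).$$
The conditional law of $\theta$ is the tilt by $z=sx/(1-s)^2$ of the law with potential $V(\theta)+s^2|\theta|^2/\{2(1-s)^2\}$. Every such tilt has Poincaré constant at most $(1-s)^2/\{s^2+(1-s)^2\}$. The denominator is at least $\max(s^2,1/2)$, so (3) gives
$$\|\nabla^jv_s\|\le\sqrt2\,j!\,(1-s)^{-j}\qquad(j\ge2).$$
By the Brascamp–Lieb and Cramér–Rao covariance bounds, each eigenvalue of the symmetric matrix $\nabla v_s$ equals $\{s-a(1-s)\}/\{s^2+a(1-s)^2\}$ for some $a\in[1,\kappa]$. Hence $\|\nabla v_s\|\le2\kappa$. The flow $F_s$ of $v_s$ is therefore $e^{2\kappa}$-Lipschitz and carries $\gamma$ to the law of $\theta_s$. Put $s_*=1/(1+\sqrt t)$ and $F=F_{s_*}/s_*$.

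Let $\sigma=1-s_*\ge\sqrt t/2$ and $\varrho=\sigma e^{-2\kappa-2}/2$. Fix $x$ and $j$, and put $M(s)=\sum_{i=1}^j\|\nabla^iF_s(x)\|\varrho^i/i!$. Faà di Bruno's formula shows that, as long as $s\le s_*$ and $M\le\sigma/2$,
$$M(s)\le\varrho+\int_0^s\Big[2\kappa M(u)+\sqrt2\sum_{i\ge2}\Big\{\frac{M(u)}{1-u}\Big\}^i\Big]du\le\varrho+\int_0^s\Big\{2\kappa+\frac{\sqrt2\,\sigma}{(1-u)^2}\Big\}M(u)\,du .$$
Gronwall's inequality gives $M\le\varrho e^{2\kappa+\sqrt2}<\sigma/2$. By continuity this holds up to $s_*$, so $\|\nabla^jF\|\le j!\varrho^{-j}$ everywhere.

If $F^{(l)}$ is the Hermite component of degree $l$, then
$$\mathbb E_\gamma\|\nabla^jF\|_{\rm HS}^2=\sum_l l(l-1)\cdots(l-j+1)\,\mathbb E_\gamma|F^{(l)}|^2 .$$
The squared error of truncation at degree $d\ge2j$ is thus at most $p\{2j^2/(d\varrho^2)\}^j$. Take $j=\lceil\log(p/\eta^2)\rceil$ and $d=\lceil2ej^2/\varrho^2\rceil$. ∎

**b) The stored polynomials.**

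Take $\eta=\epsilon\sqrt t$. We have $\mathbb E_\Pi|\theta|^2\le\mathbb E_\Pi\{\theta^{\rm T}\nabla V(\theta)\}=p$. Hence $F$ and $H=\nabla V\circ F$ are $C$-Lipschitz and have $L^2(\gamma)$ norm at most $C\sqrt p$. Let $H_t(x)=\mathbb EH(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. This operation multiplies the $l$th Hermite component by $e^{-lt}$, and
$$|H_t(x)-H(x)|\le C(t|x|+\sqrt{tp}).$$

Truncate $F$ and $H_t$ at degree $d=\lceil CL^2/t\rceil$. Each has $p\binom{p+d}{d}$ orthonormal coefficients, all bounded by $C\sqrt p$. Round them to multiples of $\eta\{p\binom{p+d}d\}^{-1/2}$. The resulting $\hat F$ and $\hat H$ are within $2\eta$ of $F$ and $H_t$ in $L^2(\gamma)$. Since $\binom{p+d}d\le\min\{(p+1)^d,(d+1)^p\}$,
$$\log(\text{number of stored bits})\le C\min(L^3/\delta,\;pL).\tag{4}$$

Replacing $y$ by $F(Z_1)+\sqrt tZ_2$ changes the law of $(Z_1,y)$ by at most $C\eta/\sqrt t=C\epsilon$ in total variation. After this replacement, $y\sim\Pi*N(0,2tI)$ and
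$$|\nabla U(0)|\le\sqrt{2t}\,\{\kappa\sqrt t|Z_2|+2\kappa t|b|+|H(Z_1)-b|\}.$$
With probability $1-C\epsilon$, the lengths of $Z_1,Z_2,H(Z_1)$ are at most $C\sqrt{pL}$ and $|b-H_t(Z_1)|\le\sqrt t$. So the actual $y$ is within $C\epsilon$ of $\Pi*N(0,2tI)$ in law, and with probability $1-C\epsilon$,
$$|\nabla U(x)|\le C\delta(\sqrt{pL}+|x|)\quad\text{for all }x.\tag{5}$$

**c) The Picard iterates.**

Fix $(y,b)$ satisfying (5). Let $Q_j$ be the law of the path $X^j$. Let $P$ be the path law of the Langevin chain
$$x_0\sim\gamma,\qquad x_{i+1}=(1-h)x_i-h\nabla U(x_i)+\sqrt{2h}\,\xi_i' ,$$
where the $\xi'_i$ are independent with law $\gamma$. We use the following case of Vempala and Wibisono (2019, Theorem 1). If the potential of $\nu$ has Hessian between $I$ and $2I$, and $h\le1/16$, then
$${\rm KL}\{{\rm law}(x_J)\,\|\,\nu\}\le e^{-hJ}{\rm KL}(\gamma\|\nu)+32hp .$$
The log-Sobolev inequality and (5) give ${\rm KL}(\gamma\|\nu)\le\frac12\mathbb E_\gamma|\nabla U|^2\le CpL$. Thus the endpoint under $P$ is within $\epsilon$ of $\nu$.

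**Lemma 2.** *Let $R_j=dP/dQ_j$ and $B_j=C\delta^{2j+2}pL^2$. Then*
$${\rm KL}(P\|Q_j)\le B_j,\qquad P(R_j>e^{B_j}/\epsilon)\le2\epsilon .$$
*The value $R_j(X^j)$ can be computed after round $j+1$.*

*Proof.* Write $\|u\|_h^2=h\sum_{i<J}|u_i|^2$, and $g(x)=\{\nabla U(x_i)\}_{i<J}$ for a path $x$. Young's convolution inequality gives $\|X[u]-X[u']\|_h\le\|u-u'\|_h$. Hence $\|u^{j+1}-u^j\|_h\le\delta^j\|u^1\|_h$. Since $\delta\le1/3$, it follows that $\|u^{j+1}\|_h\ge\|u^1\|_h/2$. Therefore, for every value of the noise,
$$\|u^{j+1}-u^j\|_h\le2\delta^j\|g(X^j)\|_h.\tag{6}$$

By induction, $u_i^j$ depends only on $x_0,\xi_0,\dots,\xi_{i-1}$. So $(x_0,\xi)\mapsto X^j$ is a triangular bijection, and $\Delta_i=\sqrt{h/2}\,(u_i^j-u_i^{j+1})$ is a function of the path $x=X^j$ up to time $i$. Put $\Sigma=\sum_i|\Delta_i|^2$. Comparing the normal transition densities gives
$$\log R_j=\sum_i\Delta_i^{\rm T}\xi_i-\Sigma/2=\sum_i\Delta_i^{\rm T}\xi_i'+\Sigma/2,\qquad\xi'_i=\xi_i-\Delta_i .$$
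This proves the last assertion. By (6), $\Sigma\le2\delta^{2j}\|g(x)\|_h^2$ on every path.

Under $P$, let $O$ be the path $X[0]$ driven by $x_0$ and $\xi'$. The same contraction gives $\|g(x)\|_h\le\|g(O)\|_h+\delta\|g(x)\|_h$. Each $O_i$ is centered normal with covariance at most $2I$, and $\log J\le CL$. So $\max_i|O_i|^2\le CpL$, both in mean and with probability $1-\epsilon$. By (5) and $hJ\le CL$, we get $\Sigma\le B_j$ in the same two senses.

Now ${\rm KL}(P\|Q_j)=\mathbb E_P\Sigma/2$. Also, $\exp(\sum_i\Delta_i^{\rm T}\xi_i'-\Sigma/2)$ has $P$-mean one. Markov's inequality then gives $\log R_j\le\Sigma+\log(1/\epsilon)$ with probability $1-\epsilon$. ∎

**d) Choosing $\delta$.**

For the direct version, take $\delta=(\epsilon^2/p)^{1/(2r+2)}/(3L)$. Then $B_r\le C\epsilon^2$, so the total error is $C\epsilon$ by Pinsker's inequality. There are $J$ queries per round. By (4), the logarithm of the size is at most $C\min\{(p/\epsilon^2)^{1/(2r+2)}L^4,\,pL\}$. This settles $r=0$.

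For the selecting version, take $\delta=p^{-1/(2r+1)}/3$ and $A=e^{B_{r-1}}/\epsilon$, so $\log A\le Cp^{1/(2r+1)}L^2$. Given $(y,b)$, generate $\lceil2A\log(1/\epsilon)\rceil$ independent copies of $X^{r-1}$. In round $r$, query $\theta(x)$ at every point $x$ of every copy. Accept each copy with probability $\min(R_{r-1}/A,1)$. Return $\theta(X_J^{r-1})$ from the first accepted copy, or from the first copy if none is accepted.

An accepted path has law proportional to $\min(P,AQ_{r-1})$. By Lemma 2, this measure has mass at least $1-2\epsilon$. So the accepted law is within $2\epsilon$ of $P$, and some copy is accepted with probability at least $1-\epsilon$. Together with (4), this proves the bound on $N_r^{\rm sel}$. For $r\ge1$, the better of the two versions gives the bound on $N_r$. ∎

### Proof of Theorem 2

Let $D=D_r$ for general samplers and $D=p^{1/(2r+1)}$ for selecting ones. Since sizes are at least 3, we may assume $D\ge\log^8p$. Put
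$$m=r+1,\quad n=\frac{D}{\log^7p},\quad k=\frac D{\log^4p},\quad\ell=\sqrt{p/k},\quad\lambda=\frac{\log p}D,\quad a_j=\sqrt p\,\lambda^j\quad(j\le m).$$
From $\log^8p\le D\le p^{1/(2r+1)}$ we get
$$m\le\log p\le n=o(p),\qquad\ell\ge1,\qquad\lambda\le\log^{-7}p,\qquad a_r^2\ge n\log^9p\ \text{ if }r\ge1.\tag{7}$$
Suppose that a sampler of size $N\le e^n$ has error at most $\epsilon$. We derive a contradiction for large $p$. All estimates are uniform in $r$ and $\epsilon$.

**a) A chain of gates.**

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Fix a smooth, compactly supported $\phi$ with $\phi(u)=u$ on $[-1,1]$. For $y\in\mathbb R^m$, let
$$\Psi(y)=a_1y_1+\lambda\sum_{j=1}^ra_j^2\,\phi(y_{j+1}/a_j)\prod_{i\le j}\chi(y_i/a_i).$$
This function has three properties.

* **Gating.** If $j\le r$ and $y_j<a_j/4$, then $\Psi(y)=\Psi(y_1,\dots,y_j,0,\dots,0)$.
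* **Linearity.** With $a=(a_1,\dots,a_m)$, we have $\Psi(y)=a^{\rm T}y$ whenever $|y-a|\le a_r/2$. If $r=0$, this identity holds everywhere.
* **Small derivatives.** We have $\Psi(0)=0$ and
$$\sum_i|\partial_i\Psi|\le Ca_1,\qquad\sum_{i,i'}|\partial_i\partial_{i'}\Psi|\le Cm\lambda.\tag{8}$$

For (8), use $\sum_{i\le j}a_j/a_i\le2$. It shows that the $j$th summand contributes at most $C\lambda a_j$ to the first sum and $C\lambda$ to the second.

**b) The random posterior.**

Let $G=(G_1,\dots,G_m)$ consist of independent smooth centered Gaussian fields on $\mathbb R^p$, each with covariance $\exp\{-|x-x'|^2/(2\ell^2)\}$. For $0\le j\le3$, consider the process $\ell^j\partial_v^jG_i(x)$, indexed by $|x|\le4\sqrt p$ and unit vectors $v$. The spectral measure of $G_i$ is $N(0,\ell^{-2}I)$. Hence the process has bounded variance, and its canonical distance is at most $C(|x-x'|+|v-v'|)$. Dudley's bound and Gaussian concentration show that, with probability $1-o(1)$,
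$$\|\nabla^jG_i(x)\|\le C\ell^{-j}\sqrt{p\log p}\qquad(|x|\le4\sqrt p,\ j\le3,\ i\le m).\tag{9}$$
Here and below, $\|\cdot\|$ is the supremum of a multilinear form over unit vectors.

The fields are analytic, so exact local information about them would reveal too much. We replace them by interpolants of a noisy finite table.

Let $h=p^{-13}$ and $\eta=h^4$. Consider the open cubes of side $h$ centered at the points $z$ of the $p+1$ grids $h\{\mathbb Z^p+i\mathbf 1/(p+1)\}$, $0\le i\le p$. Each coordinate of a point $x$ is closer than $h/(2p+2)$ to the walls of at most one grid. So, in some grid, $x$ is at least that far from every wall.

For each cube, take a product bump function that is compactly supported in it and equals one on this inner region. Dividing by the sum of the bumps gives a smooth partition of unity $\psi_z$. At most $p+1$ of its terms are nonzero near any point, and $\|\nabla^j\psi_z\|\le C(p^3/h)^j$ for $j\le2$.

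The **table** has entries
$$e_{i,z,\alpha}=\partial^\alpha G_i(z)+\eta\,\zeta_{i,z,\alpha}\qquad(i\le m,\ |z|\le4\sqrt p,\ |\alpha|\le2),$$
where the $\zeta$'s are independent standard normal variables. On $\mathbb B=\{|x|\le3\sqrt p\}$, define
$$Y_i(x)=\sum_z\psi_z(x)\sum_{|\alpha|\le2}e_{i,z,\alpha}(x-z)^\alpha/\alpha!\,.$$
Near $x$, the function $Y_i$ is determined by the at most $(p+1)^3$ entries whose cubes contain $x$. To **read field $i$ at $x$** means to reveal these entries.

Let $\mathcal G$ be the event that (9) holds and all $|\zeta_{i,z,\alpha}|\le p$. The table has $e^{O(p\log p)}$ entries, so $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, every entry is bounded by $p$. On the cube of $z$, Taylor's theorem bounds the $j$th derivative of the difference between the local quadratic and $G_i$ by $Cp(h\sqrt p)^{3-j}$. Since $\sum_z\psi_z=1$, Leibniz's rule gives
$$\|\nabla^j(Y_i-G_i)\|\le Cp^{19/2}h\le p^{-3}\quad\text{on }\mathbb B\qquad(j\le2).\tag{10}$$
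For fixed $x\in\mathbb B$, the difference $Y_i(x)-G_i(x)$ is centered normal and satisfies (10) with probability above $1/2$. Hence ${\rm Var}\,Y_i(x)\le2$.

Let $\mathbb S=\{\sqrt p/2\le|x|\le2\sqrt p\}$. Take a smooth radial cutoff $\omega$ that equals one on $\mathbb S$, is supported in $\{\sqrt p/4<|x|<3\sqrt p\}$, and satisfies $\|\nabla^j\omega\|\le Cp^{-j/2}$ for $j\le2$. Set
$$W(x)=\omega(x)\Psi\{Y(x)\},\qquad V(x)=|x|^2/2-W(x).$$
On $\mathcal G$, the chain rule and (8)–(10) give
$$|W|\le C\lambda p\sqrt{\log p}=o(p),\qquad\|\nabla^2W\|\le C\lambda mk\log p\le C/\log p .$$
Thus $x\mapsto V(\sqrt{(1+\kappa)/2}\,x)$ belongs to $\mathcal V_\kappa$. After this fixed rescaling, we may regard the sampler as acting on $V$.

A ball of radius $\sqrt p/4$ has $\gamma$-measure at most $(e/16)^{p/2}$, by comparison with its volume. On $\mathcal G$ we have $\Pi\le e^{o(p)}\gamma$, so
$$\Pi(\text{any ball of radius }\sqrt p/4)\le e^{-p/2}.\tag{11}$$

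**c) Posterior draws open every gate and shift the last field.**

Define
$$\Omega=\{x\in\mathbb B:Y_j(x)\ge a_j/4\text{ for all }j\le r\},\qquad\Omega^+=\{x\in\mathbb B:Y_m(x)>p^{-3}\}.$$

**Lemma 3.** *With probability $1-o(1)$, the event $\mathcal G$ holds, $\Pi(\Omega)\ge1-1/p$, and $\Pi(\Omega^+)\ge\Phi(a_m)-1/p$.*

*Proof.* Call a quantity negligible if it is smaller than every inverse power of $p$. Let $\mu$ have density $e^\Psi/z_0$ with respect to $N(0,I_m)$, and let $\mu'=N(a,I_m)$. Jensen's inequality and (8) give $z_0\ge e^{-o(p)}$.

If $r=0$, then $\mu=\mu'$. Otherwise, both laws are $\frac12$-strongly log-concave with mode $a$, and their densities are proportional on $\{|y-a|\le a_r/2\}$. Each puts mass at most $e^{-ca_r^2}$ outside this ball. By (7), their total variation distance is negligible.

For a fixed Borel set $\mathcal A\subseteq\mathbb R^m$, put
$$Z(\mathcal A)=z_0^{-1}\int1_{\mathcal A}(G)\,e^{\Psi(G)}d\gamma,\qquad Z'(\mathcal A)=\int1_{\mathcal A}(G)\,e^{a^{\rm T}G-|a|^2/2}d\gamma .$$
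Then $\mathbb E|Z(\mathcal A)-Z'(\mathcal A)|$ is negligible, and $\mathbb EZ'(\mathcal A)=\mu'(\mathcal A)$. If the fields have correlation $\tau$ between $x$ and $x'$, this pair contributes
$$e^{\tau|a|^2}\Pr\{G(x)+(1+\tau)a\in\mathcal A,\ G(x')+(1+\tau)a\in\mathcal A\}$$
to the integrand of $\mathbb EZ'(\mathcal A)^2$.

When $|x-x'|\ge\sqrt p/4$, we have $\tau\le e^{-k/32}$ with $k\ge\log^4p$. By Pinsker's inequality, the displayed pair of normal vectors is then within $C\tau(|a|+\sqrt m)$ of $\mu'\otimes\mu'$. So the contribution is $\mu'(\mathcal A)^2$ up to a negligible error. The remaining pairs contribute at most $e^{|a|^2}(e/16)^{p/2}$, which is negligible because $|a|^2=o(p)$. Therefore $|Z(\mathcal A)-\mu'(\mathcal A)|\le p^{-2}$ with probability $1-o(1)$.

On $\mathcal G$, (8) and (10) give $|W-\Psi(G)|\le p^{-2}$ on $\mathbb S$. The complement has $\gamma(\mathbb S^c)\le e^{-cp}$. Its contribution to $Z(\mathcal A)$ is negligible in mean, and its contribution to $z_0^{-1}\int e^Wd\gamma$ is negligible on $\mathcal G$. Applying these estimates to $\mathcal A$ and to $\mathbb R^m$, we find that with probability $1-o(1)$,
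$$\Pi\{x\in\mathbb S:G(x)\in\mathcal A\}=\mu'(\mathcal A)+O(p^{-2}).$$
Take $\mathcal A=\{y_j\ge a_j/2\text{ for all }j\le r\}$ and $\mathcal A=\{y_m>2p^{-3}\}$, and use (10). ∎

**d) Stored information spreads slowly.**

We run the sampler many times with the same stored string. The failure probabilities will be small enough for a union bound over all strings. This way of removing advice comes from complexity theory and cryptography; see Chung et al. (2020). The difficulty here is that the fields do not split into independent subproblems.

Fix a string and make $M=p^4N$ independent runs in parallel. Pad every round to $N$ queries per run. There are $Q=rNM\le e^{7n}$ query slots, which we order by round and then in a fixed way within each round. Put $\rho=\sqrt p/(8m)$.

A query $x$ in round $j$ is **open** if $x\in\mathbb B$ and $Y_j(x)\ge a_j/4$. It is an **anchor** if it is open and farther than $j\rho$ from every earlier anchor. Thus every open query in round $j$ is within $j\rho$ of an anchor from the first $j$ rounds. An output is **fresh** if it lies in $\mathbb B$, farther than $m\rho$ from every anchor, and farther than $\rho$ from every other output.

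**Lemma 4.** *For each fixed string, each of the following events has probability at most $4^{-N}/p$:*

*(i) $\mathcal G$ holds and there are at least $N$ anchors;*

*(ii) $\mathcal G$ holds, there are fewer than $N$ anchors, and more than $M(1/2+1/p)$ fresh outputs lie in $\Omega^+$.*

*Proof.* Fix the random seeds of the runs. For each set $\mathcal I$ of slots, viewed as a guess of the anchors, define a simulation that reads the table gradually. It stops whenever it reads an entry larger than $p$ in absolute value. In round $j$, it computes the queries from its earlier answers and then takes two steps.

1. It goes through the slots of $\mathcal I$ in this round, in order. For the corresponding point $x$, it stops unless $x\in\mathbb B$ and $x$ is farther than $j\rho$ from all earlier points of $\mathcal I$. It then reads field $j$ at $x$ and tests whether $Y_j(x)\ge a_j/4$. It stops if the test fails.
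2. It answers the queries. Outside $\mathbb B$, it uses $|x|^2/2$. At a point of $\mathbb B$ within $j\rho$ of a point of $\mathcal I$ seen so far, it reads all fields and answers correctly. At any other point of $\mathbb B$, it reads only fields $1,\dots,j$ and answers as if the later fields were zero.

After round $r$, it computes the outputs. It then reads field $m$ at the fresh ones in turn, using the points of $\mathcal I$ as the anchors.

Suppose that $\mathcal G$ holds and $\mathcal I$ is the true set of anchor slots. Any query given a truncated answer is not open, so the answer is correct by the gating property. By induction on the rounds, the simulation reproduces the real runs. In the same way, if $\mathcal I$ consists of the first $N$ anchor slots, the simulation passes all $N$ tests.

We now study the simulation for a fixed $\mathcal I$, without conditioning on $\mathcal G$. Just before a test at $x$ in round $j$, field $j$ has been read only within $(j-1)\rho$ of earlier points of $\mathcal I$. Just before it is read at a fresh output $x$, field $m$ has been read only within $r\rho$ of points of $\mathcal I$ or at other outputs. In both cases, **every earlier reading of the field in question was farther than $\rho$ from $x$**.

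Call this field $Y_i$. The table is a finite normal vector, and each choice of an entry to read depends only on earlier readings. Given the history, the law of $Y_i(x)$ is therefore its usual normal conditional law given the entries read. Entries of other fields play no role. The conditional variance is at most 2, and the conditional mean is $v^{\rm T}\Gamma^{-1}o$. Here $o$ is the vector of entries of field $i$ read so far, $\Gamma$ is its covariance matrix, and $v$ is its covariance with $Y_i(x)$.

The vector $o$ has at most $e^{Cn}$ coordinates, each bounded by $p$. The added noise gives $\Gamma\succeq\eta^2I$. Entries at distinct grid points $z,z'$ have covariance at most $C\exp\{-|z-z'|^2/(4\ell^2)\}$ in absolute value, since it is a derivative of order at most four of the covariance kernel. Finally, $Y_i(x)$ combines at most $(p+1)^3$ entries with coefficients bounded by one, and their grid points are at least $\rho/2$ from those already read. Since $\rho^2/\ell^2=k/(64m^2)\ge(n\log p)/64$,
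$$|v^{\rm T}\Gamma^{-1}o|\le\eta^{-2}|v||o|\le e^{Cn}e^{-\rho^2/(16\ell^2)}\le p^{-3}.\tag{12}$$

Each test is thus passed with conditional probability at most $e^{-a_r^2/100}$. Summing over sets $\mathcal I$ of size $N$ bounds the probability of (i) by $(Qe^{-a_r^2/100})^N$. By (7), this is at most $4^{-N}/p$. If $r=0$, event (i) is empty.

By (12), each fresh output lies in $\Omega^+$ with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, the simulation finds more than $M(1/2+1/p)$ such outputs with probability at most $e^{-2M/p^2}$. Summing over sets $\mathcal I$ of size less than $N$ bounds the probability of (ii) by $(Q+1)^Ne^{-2p^2N}\le4^{-N}/p$. ∎

**e) The contradiction.**

Sum the bounds of Lemma 4 over all $2^N$ strings and apply Markov's inequality. We obtain a realization of the fields and table for which Lemma 3 holds and, for every string, the probability over the seeds of (i) or (ii) is at most $1/10$. Fix this realization, and use the string that the optimization stage assigns to its potential.

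Couple each output $\theta_i$ with $\theta_i^*\sim\Pi$, independently across runs, so that $\Pr(\theta_i\ne\theta_i^*)\le\epsilon$. Call $\theta_i$ *matched* if $\theta_i=\theta_i^*$. For $i'\ne i$, the points $\theta_i^*$ and $\theta_{i'}$ are independent. By (11), with probability at least $1-M^2e^{-p/2}=1-o(1)$, each matched output is farther than $\sqrt p/4=2m\rho$ from every other output. In that case, each anchor is within $m\rho$ of at most one matched output.

*Selecting samplers.* By Lemma 3 and Hoeffding's inequality, at least $M/2$ outputs are matched and lie in $\Omega$, with probability $1-o(1)$. Each is an open query, so it is within $r\rho$ of an anchor. There are therefore at least $M/2\ge N$ anchors with probability $1-o(1)$. This contradicts the bound on (i). That bound concerns only the queries, which justifies the last claim of Remark 1.

*General samplers.* With probability $1-o(1)$, at least $M\{\Phi(a_m)-\epsilon-2/p\}$ outputs are matched and lie in $\Omega^+$. If (i) fails, all but at most $N\le M/p$ of them are fresh. Since (i) and (ii) both fail with probability at least $9/10$,
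$$\epsilon\ge\Phi(a_m)-\tfrac12-4/p\ge\tfrac13\min(a_m,1)-4/p .$$
On the other hand, $a_m\ge\sqrt p\,D_r^{-(r+1)}\log p$, and the definition of $D_r$ gives $a_m\ge\max(\epsilon,p^{-1/2})\log p$. For large $p$, the right side above is then at least $\frac14\min(a_m,1)$, which exceeds $\epsilon$. This is a contradiction. ∎

### Proof of Theorem 3

Use the selecting construction of Theorem 1 with $r=1$, so $\log A\le Cp^{1/3}L^2$. Let $q$ be the density of $\theta(X_J^0)$, averaged over $(y,b)$. It is determined by the stored string. It is smooth and positive, because it is a convolution with a normal density.

For $(y,b)$ satisfying (5), the measure $\min(P,AQ_0)$ has mass at least $1-2\epsilon$. Push it forward by $x\mapsto\theta(x_J)$ and average over these $(y,b)$. The resulting measure lies below $Aq$ and is within $C\epsilon$ of $\Pi$ in $L^1$. Hence
$$\int(\Pi-Aq)_+\le C\epsilon.\tag{13}$$

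Let $T$ be the Knothe–Rosenblatt map from the uniform law to $q$. It is a diffeomorphism with $q\{T(\beta)\}|\det\nabla T(\beta)|=1$. Each $T_k$ is piecewise smooth and, up to null sets, a bijection onto $\mathbb R^p$. Formula (1) becomes
$$\tilde\Pi(\beta)=\frac1K\sum_{k=1}^K\frac{\Pi}{q}\{T_k(\beta)\}.$$
For fixed $\beta$, the points $T_k(\beta)$ are independent with law $q$. Under $q$, the ratio $\Pi/q$ has mean one, and $\min(\Pi/q,A)$ has variance at most $A$. By (13),
$$\mathbb E\int_{(0,1)^p}|\tilde\Pi(\beta)-1|\,d\beta\le C\epsilon+\sqrt{A/K}.$$
As Duan (2019, Remark 2) observes, the selection rule returns an exact posterior draw when $\beta\sim\tilde\Pi$. This follows by substituting $\theta=T_k(\beta)$ in each term of (1). With uniform $\beta$, the error is therefore at most $\frac12\int|\tilde\Pi-1|$. Take $K$ to be the larger of $\lceil A/\epsilon^2\rceil$ and the number of bits in (4), and rescale $\epsilon$. ∎

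## References

Anari, N., S. Chewi, and T.-D. Vuong (2024). Fast parallel sampling under isoperimetry. *Conference on Learning Theory*.

Argouarc'h, E., F. Desbouvries, E. Barat, E. Kawasaki, and T. Dautremer (2022). Discretely indexed flows. arXiv:2204.01361.

Balasubramanian, K. and S. Kasiviswanathan (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Baliga, K. (2026). Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

Bizeul, P., B. Klartag, and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Annals of Applied Probability 28*(2), 1099–1135.

Chung, K.-M., S. Guo, Q. Liu, and L. Qian (2020). Tight quantum time-space tradeoffs for function inversion. *Symposium on Foundations of Computer Science*.

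Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

Duan, L. L. (2019). Transport Monte Carlo: High-accuracy posterior approximation via random transport. arXiv:1907.10448.

El Moselhy, T. A. and Y. M. Marzouk (2012). Bayesian inference with optimal maps. *Journal of Computational Physics 231*(23), 7815–7850.

Kim, Y.-H. and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen 354*, 827–862.

Kong, Z. and K. Chaudhuri (2020). The expressive power of a class of normalizing flow models. *International Conference on Artificial Intelligence and Statistics*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity 10*(4), 451–463.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

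Parno, M. D. and Y. M. Marzouk (2018). Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA Journal on Uncertainty Quantification 6*(2), 645–682.

Rezende, D. and S. Mohamed (2015). Variational inference with normalizing flows. *International Conference on Machine Learning*.

Shen, R. and Y. T. Lee (2019). The randomized midpoint method for log-concave sampling. *Advances in Neural Information Processing Systems 32*.

Vempala, S. and A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *Advances in Neural Information Processing Systems 32*.

Zhou, H., B. Wang, and M. Sugiyama (2024). The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045.
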